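# Splitting Rates Are Optimal Among All Communication Protocols in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties each hold one block of a convex problem with $n$ linear coupling constraints. They may compute without limit and interact in any way. We show that, for normalized problems in high dimension, an $\varepsilon$-solution costs $\Theta(nT_\varepsilon)$ bits of communication. Here $T_\varepsilon=1/\varepsilon$ for convex problems, $T_\varepsilon=1/\sqrt\varepsilon$ for semi-strongly convex problems, and $T_\varepsilon=\sqrt\kappa\log(1/\varepsilon)$ for smooth, strongly convex consensus problems with condition number $\kappa\ge4$.

The lower bounds hold for randomized protocols with any number of rounds, provided that $\varepsilon$ is below an absolute constant and $n\ge CT_\varepsilon^6$. They need no oracle or linear-span assumption. In the same regime, $\Omega(T_\varepsilon)$ messages remain necessary even if the parties may exchange $n^2/(CT_\varepsilon^5)$ bits. The matching upper bounds hold in every dimension. They come from a non-ergodic augmented Lagrangian method that sends, on average, a constant number of bits per constraint and iteration.

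## 1 Introduction

**Problem statement:** We study the two-block convex program

$$F^\star:=\min_{z=(x,y)}\big\{F(z):=f(x)+g(y)\ \text{ s.t. }\ Ax+By=c\big\},\tag{1}$$

where $c\in\mathbb R^n$ is public, Alice knows only $(f,A)$, and Bob knows only $(g,B)$. A splitting method works on the two blocks separately and passes a few vectors of $\mathbb R^n$ between them at each iteration.

Tran-Dinh [1] gave such methods, called NEAPAL, with last-iterate rates $\mathcal O(1/k)$ in general and $\mathcal O(1/k^2)$ when $g$ is strongly convex. Their optimality is justified in [1] for schemes built from proximal steps and linear combinations. This leaves room for better subproblems, learned preconditioners, sketches of the data, and compressed messages. We ask whether any use of the two blocks can do better when only the communication between them is charged.

**Our approach:** We give Alice and Bob independent random orthogonal matrices $U$ and $V$. The solution of our instance is a weighted sum along the chain $e_1,Ue_1,VUe_1,UVUe_1,\ldots$. An approximate solution has a short description, so counting possible outputs cannot give the bound. We instead follow the protocol in time.

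After each piece of the transcript, both parties reveal their matrices on every subspace about which they have leaked substantial information. We then measure how well each chain vector can be predicted. The main lemma shows that what is newly learned from a small multiple of $n$ bits is halved at each further link of the chain. Each such piece therefore advances the protocol by only a constant number of links.

**Our contribution:** For the normalized classes of Section 2 and sufficiently small $\varepsilon$, we prove the following.

(a) If $n\ge CT_\varepsilon^6$, every randomized protocol needs $\Omega(nT_\varepsilon)$ bits, however many rounds it uses. In the smooth case the hard functions are quadratics, so the bound also applies to linear systems whose matrix is the sum of two privately held positive definite matrices.

(b) If $n\ge CT_\varepsilon^5$, every protocol with at most $n^2/(CT_\varepsilon^5)$ bits needs $\Omega(T_\varepsilon)$ messages. In the smooth case the bound has the sharp contraction factor $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ per message.

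(c) In every dimension, $\mathcal O(nT_\varepsilon)$ bits and $\mathcal O(T_\varepsilon)$ messages suffice. Hence (a) and (b) are tight up to constants.

**Related work:** Lower bounds for proximal oracles appear in [2, 3]. Lower bounds of order $T_\varepsilon$ on communication rounds were proved by Arjevani and Shamir [4] under a span-type restriction on the algorithm. Similar restrictions are used in [5] and in recent work [6]. Without that restriction, [4] treats a single round. A related quadratic bound for one-pass algorithms is in [7].

The study of bit complexity began with Tsitsiklis and Luo [8], who proved a lower bound of order $n\log(1/\varepsilon)$ and left a gap to their upper bound for general convex functions. Korhonen and Alistarh [9] extended bounds of this type to many parties. Their lower bound does not grow with $\kappa$. Bounds quadratic in the dimension are known for exact linear systems and related problems [10], where the conditioning is not controlled; see also [11]. To our knowledge, no earlier bound for unrestricted protocols multiplies $n$ by a power of $1/\varepsilon$ or of $\kappa$.

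Our proofs borrow several ideas. The chain is modeled on Nesterov's worst-case quadratic [12] and on pointer chasing [13, 14]. Revealing the leaked part of an input is a continuous analogue of density restoration in lifting theorems [15], which was applied to pointer chasing in [16]. Conditioning on independent samples resembles the correlation rounding of [17]. The algorithm combines a parallel splitting step as in [18], the non-ergodic rescaling of [1], and random rounding as in [19].

**Paper organization:** Section 2 defines the problem classes and the model. Section 3 gives the algorithm, and Section 4 the lower bounds. All proofs are in the Supplementary Material.

**Notations:** We write $\|\cdot\|$ for the Euclidean and operator norms, and $P_W$ for the orthogonal projector onto a subspace $W$. All projectors are orthogonal. Relative entropy $\mathrm{KL}$, entropy $H$, and mutual information $I$ use natural logarithms. We write $u_{<t}:=(u_0,\dots,u_{t-1})$.

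## 2 Fundamental assumption, problem classes, and protocols

The Lagrange function of (1) is $\mathcal L(z,\lambda):=F(z)-\langle\lambda,Ax+By-c\rangle$.

**Assumption 2.1.** The functions $f$ and $g$ are proper, closed, and convex, and $\mathcal L$ has a saddle point $(x^\star,y^\star,\lambda^\star)$. For all $\rho>0$ and $v\in\mathbb R^n$, the functions $f+\frac\rho2\|A\cdot-v\|^2$ and $g+\frac\rho2\|B\cdot-v\|^2$ attain their minima.

The last condition is automatic when $A$ and $B$ are injective, as they are in all our hard instances. We consider three normalized classes of problems satisfying Assumption 2.1.

| Class | Conditions | $T_\varepsilon$ |
|---|---|---|
| $\mathcal C_0$ | $\lVert Ax^\star\rVert\le1$ and $\lVert\lambda^\star\rVert\le1$ for some saddle point | $1/\varepsilon$ |
| $\mathcal C_1$ | As in $\mathcal C_0$; also $g$ is 1-strongly convex and $\lVert B\rVert\le1$ | $1/\sqrt\varepsilon$ |
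| $\mathcal C_2(\kappa)$, $\kappa\ge4$ | The constraint is $x-y=0$; $f$ and $g$ are 1-strongly convex with $\kappa$-Lipschitz gradients; $\lVert x^\star\rVert\le1$ and $\lVert\lambda^\star\rVert\le\sqrt\kappa$ | $\sqrt\kappa\log(1/\varepsilon)$ |

**Definition 2.1.** In $\mathcal C_0$ and $\mathcal C_1$, a point $z=(x,y)$ is an *$\varepsilon$-solution* if $|F(z)-F^\star|\le\varepsilon$ and $\|Ax+By-c\|\le\varepsilon$. In $\mathcal C_2(\kappa)$, it is an $\varepsilon$-solution if $\|x-x^\star\|\le\varepsilon$.

**Definition 2.2.** A deterministic *protocol* is a binary tree. Each internal node belongs to one party, who sends a bit that is a measurable function of that party's input. At a leaf, Alice outputs $x$ and Bob outputs $y$, again as measurable functions of their own inputs. A *message* is a maximal run of bits from one party. Bits and messages are counted in the worst case.

A randomized protocol is a distribution over deterministic ones. It *solves* a class if, on every instance, it outputs an $\varepsilon$-solution with probability at least $2/3$.

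## 3 A non-ergodic augmented Lagrangian algorithm with short messages

### 3.1 The basic algorithm

Let $\mathrm{Round}_\delta(v)$ round each coordinate of $v\in\mathbb R^n$, independently and without bias, to an adjacent multiple of $\delta$. Its variance is at most $n\delta^2/4$. We encode the multiple $j\delta$ by a sign and a unary string, using $|j|+2$ bits. The expected length of the encoded vector is then at most

$$2n+\sqrt n\,\|v\|/\delta.\tag{2}$$

---

**Algorithm 1** (*Quantized non-ergodic augmented Lagrangian method*)

1. **Initialization:** Take public $m^1,\lambda^1\in\mathbb R^n$, $\rho>0$, $\Lambda>0$, and $K\ge1$. Set $\delta:=\sqrt{4\Lambda/(\rho nK)}$.
2. **For** $k=1,\dots,K$ **perform**
3. (*$x$-update*) With $p_k(x):=kAx-(k-1)Ax^{k-1}-m^k$, Alice computes
$$x^k\in\arg\min_x\big\{f(x)-\langle\lambda^k,Ax\rangle+\tfrac{\rho}{2k}\|p_k(x)\|^2\big\}.$$
4. (*$y$-update*) With $q_k(y):=c-kBy+(k-1)By^{k-1}-m^k$, Bob computes
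$$y^k\in\arg\min_y\big\{g(y)-\langle\lambda^k,By\rangle+\tfrac{\rho}{2k}\|q_k(y)\|^2\big\}.$$
5. (*Exchange*) They send $\hat p^k:=\mathrm{Round}_\delta(p_k(x^k))$ and $\hat q^k:=\mathrm{Round}_\delta(q_k(y^k))$.
6. (*Center and dual step*) Set $m^{k+1}:=m^k+\frac12(\hat p^k+\hat q^k)$ and $\lambda^{k+1}:=\lambda^k-\frac\rho2(\hat p^k-\hat q^k)$.
7. **End for**

---

Terms with the factor $k-1$ are omitted when $k=1$. As in [1], the effective penalty $\rho k$ grows linearly and the guarantee is for the last iterate. We do not linearize the $y$-update, since local computation is free in our model.

**Theorem 3.1.** *Let Assumption 2.1 hold, and let the possibly random starting pair satisfy $\mathbb E\big[\rho\|m^1-Ax^\star\|^2+\rho^{-1}\|\lambda^1-\lambda^\star\|^2\big]\le\Lambda$. Then Algorithm 1 sends at most $6nK$ bits in expectation, and*

$$\mathbb E\big[\mathcal L(z^K,\lambda^\star)-F^\star\big]\le\frac{2\Lambda}K,\qquad\mathbb E\|Ax^K+By^K-c\|\le\frac7K\sqrt{\frac\Lambda\rho}.\tag{3}$$

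### 3.2 Complexity on the three classes

One run of Algorithm 1 handles $\mathcal C_0$, and restarts handle the other two classes. Both theorems of this section are proved in Supplementary Section A.

**Theorem 3.2.** *For every $n\ge1$ and $0<\varepsilon\le1/2$, each of the three classes is solved by a protocol with $\mathcal O(nT_\varepsilon)$ bits and $\mathcal O(T_\varepsilon)$ messages. The implied constants are absolute.*

## 4 Lower bounds for arbitrary protocols

### 4.1 A hard linear system

Let Alice and Bob hold independent Haar-distributed orthogonal $d\times d$ matrices $U$ and $V$. For $\gamma\in(0,1)$, put

$$h:=\frac1{1-\gamma},\qquad w^\star:=(\mathbb I-\gamma^2VU)^{-1}e_1.$$

**Theorem 4.1.** *There is an absolute constant $C_0\ge1000$ with the following property. Let $T\ge\max\{h,C_0\}$ be an even integer, and let $d\le b\le d^2/(C_0T^5)$. Consider a randomized protocol with at most $b$ bits in which Alice outputs $\hat w\in\mathbb R^d$. Suppose that either*

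*(i) $b\le dT/1000$, or*

*(ii) the protocol uses fewer than $T$ messages.*

*Then, with probability at least $9/10$ over the matrices and the protocol's randomness,*

$$\frac h8\le\|w^\star\|^2\le2h\qquad\text{and}\qquad\|\hat w-w^\star\|\ge\frac{\gamma^T}2\|w^\star\|.\tag{4}$$

The proof occupies Supplementary Sections B and C.

### 4.2 Optimality of the splitting rates

Embedding this system into (1) gives our main result, proved in Supplementary Section D.

**Theorem 4.2.** *There are absolute constants $C,\varepsilon_0>0$ such that the following holds for each of the three classes and every $0<\varepsilon\le\varepsilon_0$.*

*(a) If $n\ge CT_\varepsilon^6$, every protocol that solves the class uses at least $nT_\varepsilon/C$ bits.*

*(b) If $n\ge CT_\varepsilon^5$, every protocol that solves the class with at most $n^2/(CT_\varepsilon^5)$ bits uses at least $T_\varepsilon/C$ messages. For $\mathcal C_2(\kappa)$, it uses at least*

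$$\log\frac1{12\varepsilon}\Big/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ -\ 2\quad\text{messages}.$$

The contraction factor in (b) is that of Peaceman–Rachford splitting. With step size $1/\sqrt\kappa$, each of its reflected proximal steps contracts by $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ [20] and takes one message.

The bit bound also holds for finite-valued functions when only the objective value matters.

**Corollary 4.3.** *Suppose that Alice and Bob hold convex 1-Lipschitz functions on $\mathbb R^n$ whose sum has a minimizer in the unit ball. Alice must minimize the sum to within $\varepsilon$ with probability $2/3$. For $0<\varepsilon\le\varepsilon_0$ and $n\ge C\varepsilon^{-6}$, the communication complexity of this task is $\Theta(n/\varepsilon)$ bits.*

## 5 Conclusion

In high dimension, the rates $\mathcal O(1/k)$ and $\mathcal O(1/k^2)$ of [1] are limits on the communication between the two blocks. No choice of subproblem, local computation, or coding improves the resulting bit complexity by more than a constant factor. Our bit lower bound requires $n\ge CT_\varepsilon^6$, and we do not claim that this exponent is necessary. The complexity in smaller dimensions, and its dependence on the number of parties, are not determined here.

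---

# Supplementary Material

## A Analysis of Algorithm 1

***The proof of Theorem 3.1.*** Write $p^k:=p_k(x^k)$, $q^k:=q_k(y^k)$, and $r^k:=Ax^k+By^k-c$. Then $p^k-q^k=kr^k-(k-1)r^{k-1}$. The optimality conditions of the subproblems are

$$A^\top(\lambda^k-\rho p^k)\in\partial f(x^k),\qquad B^\top(\lambda^k+\rho q^k)\in\partial g(y^k).$$

Apply the subgradient inequalities at the previous iterate with weight $k-1$, and at the solution with weight 1. This gives

$$\begin{aligned}
kf(x^k)-(k-1)f(x^{k-1})-f(x^\star)&\le\langle\lambda^k-\rho p^k,\;p^k+m^k-Ax^\star\rangle,\\
kg(y^k)-(k-1)g(y^{k-1})-g(y^\star)&\le-\langle\lambda^k+\rho q^k,\;q^k+m^k-Ax^\star\rangle.
\end{aligned}$$

Define $\Gamma_k:=k(\mathcal L(z^k,\lambda^\star)-F^\star)\ge0$, with $\Gamma_0:=0$, and

$$S_k:=\|p^k\|^2+\|q^k\|^2,\qquad L_k:=\langle\lambda^k-\lambda^\star,p^k-q^k\rangle-\rho\langle m^k-Ax^\star,p^k+q^k\rangle.$$

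Adding the two inequalities yields $\Gamma_k-\Gamma_{k-1}\le L_k-\rho S_k$.

Let $\Phi_k:=\rho\|m^k-Ax^\star\|^2+\rho^{-1}\|\lambda^k-\lambda^\star\|^2$. Each rounded vector has variance at most $\Lambda/(\rho K)$. Averaging over the rounding at step $k$ therefore gives

$$\mathbb E_k\Phi_{k+1}\le\Phi_k-L_k+\tfrac\rho2S_k+\Lambda/K.$$

Summing these estimates, we obtain

$$\mathbb E\Big[\Gamma_K+\Phi_{K+1}+\frac\rho2\sum_{k=1}^KS_k\Big]\le2\Lambda.\tag{5}$$

This proves the first bound in (3).

Next, $Kr^K=\sum_k(p^k-q^k)$ differs from $\frac2\rho(\lambda^1-\lambda^{K+1})$ by a sum of martingale differences of total variance at most $2\Lambda/\rho$. By (5) and the triangle inequality,

$$K\,\mathbb E\|r^K\|\le(2+2\sqrt2+\sqrt2)\sqrt{\Lambda/\rho}\le7\sqrt{\Lambda/\rho}.$$

Finally, (2), (5), and the Cauchy–Schwarz inequality bound the expected number of bits by $4nK+\frac{\sqrt n}\delta\sqrt{8K\Lambda/\rho}=(4+\sqrt2)nK$. $\square$

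***The proof of Theorem 3.2.*** It suffices to bound the errors and the number of bits in expectation. Indeed, we may aim at accuracy $\varepsilon/9$, stop after nine times the bound on the expected number of bits, and apply Markov's inequality. We also use

$$|F(z^K)-F^\star|\le\mathcal L(z^K,\lambda^\star)-F^\star+\|\lambda^\star\|\|r^K\|.$$

*Class $\mathcal C_0$.* Take $m^1=\lambda^1=0$, $\rho=1$, and $\Lambda=2$. Both errors are $\mathcal O(1/K)$.

*Class $\mathcal C_1$.* Stage $j=0,1,\dots$ starts from a public $m^1$ with $\mathbb E\|m^1-Ax^\star\|^2\le R^2$, where $R:=2^{-j}$. Initially $m^1=0$. Run Algorithm 1 with $\lambda^1=0$, $\rho=1/R$, $\Lambda=2R$, and $K=64/R$. By (3), both errors are $\mathcal O(R^2)$. Strong convexity gives

$$\mathbb E\|c-By^K-Ax^\star\|^2\le\mathbb E\|y^K-y^\star\|^2\le4\Lambda/K=R^2/8.$$

Bob sends $c-By^K-m^1$, rounded with mesh $R/\sqrt{2n}$, and both parties add it to $m^1$. This costs $\mathcal O(n)$ bits by (2) and adds variance at most $R^2/8$. The hypothesis of stage $j+1$ follows. Stopping when $R^2=\Theta(\varepsilon)$ takes $\mathcal O(1/\sqrt\varepsilon)$ iterations in total.

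*Class $\mathcal C_2(\kappa)$.* Use $\rho=\sqrt\kappa$ and $K=\lceil32\sqrt\kappa\rceil$ in every stage. Start from $m^1=\lambda^1=0$ and $\Lambda=2\sqrt\kappa$. Since $\lambda^\star=\nabla f(x^\star)$,

$$\mathcal L(z^K,\lambda^\star)-F^\star\ge\max\Big\{\tfrac12\|x^K-x^\star\|^2,\ \tfrac1{2\kappa}\|\nabla f(x^K)-\lambda^\star\|^2\Big\}.$$

Hence

$$\mathbb E\big[\rho\|x^K-x^\star\|^2+\rho^{-1}\|\nabla f(x^K)-\lambda^\star\|^2\big]\le8\sqrt\kappa\Lambda/K\le\Lambda/4.$$

Alice sends $\big(x^K-m^1,(\nabla f(x^K)-\lambda^1)/\rho\big)$, rounded with mesh $\sqrt{\Lambda/(2n\rho)}$. This costs $\mathcal O(n)$ bits and gives a public starting pair that is valid for $\Lambda/2$. Thus $\mathcal O(\log(1/\varepsilon))$ stages suffice. $\square$

## B What communication reveals about the chain

All random variables take values in standard Borel spaces, and we enlarge the probability space when needed. Throughout this section, $\beta\ge1$, $1\le T\le d$, and

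$$\eta:=\sqrt{\frac\beta{dT}},\qquad\text{so that}\qquad\frac1d\le\eta\quad\text{and}\quad\frac\beta{\eta d}=\eta T.\tag{6}$$

The *chain* is defined by $u_0:=e_1$, with $u_{t+1}:=Uu_t$ for even $t$ and $u_{t+1}:=Vu_t$ for odd $t$.

### B.1 Records

A *record* for $U$ is a pair $(Z,W)$, where $Z$ is a random variable, and both the subspace $W\subseteq\mathbb R^d$ and the restriction $U|_W$ are functions of $Z$. Let $\mathcal H_{Z,W}$ be the uniform law on the orthogonal matrices that agree with $U$ on $W$. The *deficiency* of the record is

$$\mathrm{Def}(Z,W):=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(U\mid Z)\,\big\|\,\mathcal H_{Z,W}\big)\ge0.$$

The chain rule for relative entropy gives two identities.

**(R1) Adding information.** For any random variable $Y$,

$$\mathrm{Def}((Z,Y),W)=\mathrm{Def}(Z,W)+I(U;Y\mid Z).$$

**(R2) Querying a vector.** Let $v\perp W$ be a function of $Z$. Its *cost* $J$ is the relative entropy of $\mathrm{Law}(Uv/\|v\|\mid Z)$ with respect to the uniform law on the unit sphere of $(UW)^\perp$. We set $J:=0$ when $v=0$. Then

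$$\mathrm{Def}\big((Z,Uv),\,W+\mathrm{span}(v)\big)=\mathrm{Def}(Z,W)-\mathbb EJ.$$

For (R2), note that under $\mathcal H_{Z,W}$ the vector $Uv/\|v\|$ is uniform on that sphere. Given this vector, the matrix is uniform subject to its restriction to $W+\mathrm{span}(v)$. To query a general vector means to query its component orthogonal to $W$.

**Lemma B.1.** *In (R2), suppose that $\|v\|\le1$, and let the projector $Q$ be a function of $Z$. Then*

$$\mathbb E\|QUv\|^2\le\frac1d\,\mathbb E\big[8\|v\|^2J+3\operatorname{rank}Q+2\dim W\big].$$

*Proof.* Condition on $Z$. The claim is trivial if $v=0$ or $\dim W>d/2$. Otherwise, let $N:=d-\dim W\ge d/2$ and $r:=\operatorname{rank}Q$. Let $\zeta$ be a standard Gaussian vector in $(UW)^\perp$, and put $\theta:=\zeta/\|\zeta\|$. The norm $\|\zeta\|$ is independent of $\theta$, and $\mathbb E\|\zeta\|^2=N$. By Jensen's inequality,

$$\mathbb E\,e^{N\|Q\theta\|^2/4}\le\mathbb E\,e^{\|Q\zeta\|^2/4}\le2^{r/2}.$$

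The entropy inequality $\mathbb E_\mu\varphi\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\varphi$ now gives

$$\frac{\mathbb E[\|QUv\|^2\mid Z]}{\|v\|^2}\le\frac4N\Big(J+\frac r2\log2\Big)\le\frac{8J+3r}d.\qquad\square$$

The *potential* of a record is

$$\Psi(Z,W):=\mathrm{Def}(Z,W)/d+\eta\,\mathbb E\dim W.$$

An *extension* of $(Z,W)$ is a record $((Z,Y),W')$ with $W'\supseteq W$, where $Y$ is any random variable. A record is *saturated* if no extension lowers its potential by more than $\eta$. An *announcement by Alice* is a random variable drawn, with fresh randomness, from a law that depends only on $(Z,U)$.

**Lemma B.2.** *Every record of finite potential has a saturated extension with no larger potential, in which $Y$ is an announcement by Alice.*

*Proof.* While the record is not saturated, pass to an extension that lowers the potential by more than $\eta$. Since $\Psi\ge0$, this process stops. Potential and saturation depend only on the joint law of $U$ and the record. We may therefore redraw the accumulated $Y$ from its conditional law given $(Z,U)$. $\square$

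The same definitions and lemmas apply to Bob and $V$.

### B.2 States and exposure

A *state* is a random variable $Z$ given which $U$ and $V$ are independent, together with records $(Z,W_A)$ for $U$ and $(Z,W_B)$ for $V$.

Two operations preserve conditional independence. The first is appending an announcement. In particular, $(Z,u_{<t})$ is a state, because the chain vectors are successive announcements. The second is appending the next part of the transcript of a deterministic protocol, when $Z$ contains the earlier part. Here each possible value of the new part is the intersection of a condition on $U$ and a condition on $V$.

Set $\tau:=12/d$. The *exposure* of $u_t$ is

$$\mathcal E_t(Z):=\mathbb E\operatorname{tr}(\Sigma_t-\tau\mathbb I)_+\in[0,1],\qquad\Sigma_t:=\mathbb E[u_tu_t^\top\mid Z,u_{<t}],$$

where $(\cdot)_+$ is the positive part of a symmetric matrix. If a random projector $Q$ is conditionally independent of $u_t$ given $(Z,u_{<t})$, then

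$$\mathbb E\|Qu_t\|^2\le\mathcal E_t(Z)+\tau\,\mathbb E\operatorname{rank}Q.\tag{7}$$

Equality holds for the spectral projector of $\Sigma_t$ onto the eigenvalues above $\tau$.

We will use the following invariance, and its counterpart for Bob and odd $t$.

**(R3)** An announcement $Y$ by Alice leaves $\mathcal E_t$ unchanged for every even $t$. It also preserves the potential of Bob's record, and its saturation.

Indeed, $(U,Y)$ is independent of $V$ given $(Z,u_{<t})$, so $\Sigma_t$ does not change for even $t$. Bob's potential is unchanged by (R1). Every extension of his new record is also an extension of his old one.

### B.3 The key estimate

**Lemma B.3.** *Let $Z$ be a state and let $t\ge0$. Suppose that the record of the party who computes $u_{t+1}$ is saturated and has potential at most $\beta$. Let $(Z,M)$ also be a state, where $M$ takes at most $2^{d/32}$ values given $Z$. Then*

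$$\mathcal E_{t+1}(Z,M)\le\tfrac12\mathcal E_t(Z)+\tfrac12\mathcal E_t(Z,M)+120\,\eta\,(t+T).\tag{8}$$

*In particular, for constant $M$,*

$$\mathcal E_{t+1}(Z)\le\mathcal E_t(Z)+120\,\eta\,(t+T).\tag{9}$$

*Proof.* We treat even $t$, for which $u_{t+1}=Uu_t$. The odd case is symmetric.

*Step 1: Decomposing $u_t$.* Let

$$W_0:=W_A+\mathrm{span}\{u_s:s<t,\ s\text{ even}\},\qquad G:=(Z,M,u_{<t}).$$

Reveal the chain one vector at a time, starting from $Z$. Alice's steps are queries, and Bob's steps are conditionally independent of $U$. By (R1) and (R2),

$$\mathrm{Def}((Z,u_{\le t}),W_0)=\mathrm{Def}((Z,u_{<t}),W_0)\le\mathrm{Def}(Z,W_A)\le\beta d.\tag{10}$$

Adding $M$ gives $\mathrm{Def}(G,W_0)\le\beta d+d/32\le2\beta d$.

Let $N:=\lceil\beta/\eta\rceil$. Using fresh randomness, draw $\xi_1,\dots,\xi_N$ independently from $\mathrm{Law}(u_t\mid G)$. Put

$$W_i:=W_0+\mathrm{span}(\xi_1,\dots,\xi_i),\qquad G_i:=(G,\xi_{\le i},U|_{W_i}).$$

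We pass from $(G_i,W_i)$ to $(G_{i+1},W_{i+1})$ by adding $\xi_{i+1}$, which is conditionally independent of $U$, and then querying it. The expected costs of these $N$ queries sum to at most $2\beta d$. Fix a deterministic index $i<N$ for which the query of $\xi_{i+1}$ has expected cost at most $2\eta d$. Since $\mathbb E\dim W_A\le\beta/\eta$,

$$D:=\mathbb E\dim W_i\le2\beta/\eta+t/2.\tag{11}$$

Decompose $u_t=v_0+v_1+v_2$ orthogonally, where

$$v_0:=P_{W_0}u_t,\qquad v_1:=(P_{W_i}-P_{W_0})u_t,\qquad v_2:=(\mathbb I-P_{W_i})u_t.$$

Let $Q$ attain equality in (7) for $\mathcal E_{t+1}(Z,M)$, and put $r:=\mathbb E\operatorname{rank}Q$. Both $Q$ and $Uv_0$ are functions of $(G,u_t)$. Project the range of $Q$ onto $(Uv_0)^\perp$, and let $Q'$ be the projector onto the resulting subspace. Then $\operatorname{rank}Q'\le\operatorname{rank}Q$, and the range of $Q$ lies in $\mathrm{span}(Uv_0)\oplus\operatorname{range}Q'$. Since $Uv_1$ and $Uv_2$ are orthogonal to $Uv_0$,

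$$\|Qu_{t+1}\|^2\le\|v_0\|^2+2\|Q'Uv_1\|^2+2\|Q'Uv_2\|^2.\tag{12}$$

*Step 2: The term $v_2$.* Given $G$, the vector $u_t$ is independent of $(U,\xi_{\le i})$ and has the same law as $\xi_{i+1}$. Hence $(U,G_i,u_t)$ and $(U,G_i,\xi_{i+1})$ have the same law. The query of $v_2$ in the record $((G_i,u_t),W_i)$ therefore has expected cost at most $2\eta d$. Lemma B.1 gives

$$\mathbb E\|Q'Uv_2\|^2\le16\eta+(3r+2D)/d.\tag{13}$$

*Step 3: The term $v_1$.* Let $G':=(Z,M,u_{\le t},\xi_{\le i})$, and let $J$ be the cost of $v_1$ in the record $(G',W_0)$. We bound $\mathbb E[\|v_1\|^2J]$ by testing saturation against a particular extension of $(Z,W_A)$.

Draw a fresh bit $\chi$ that equals 1 with probability $\|v_1\|^2$. Start from the record $((Z,u_{\le t}),W_0)$ and reveal $\chi$. If $\chi=0$, reveal nothing more. If $\chi=1$, reveal $M$ and $\xi_{\le i}$, and then query $v_1$. These operations affect the deficiency as follows.

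- Revealing $\chi$ adds at most $\log2\le1$.
- Revealing $M$ on $\{\chi=1\}$ adds at most $\frac d{32}\Pr(\chi=1)=\frac d{32}\mathbb E\|v_1\|^2$.
- Revealing $\xi_{\le i}$ on $\{\chi=1\}$ adds nothing, because $(\xi_{\le i},\chi)$ is independent of $U$ given $(Z,M,u_{\le t})$.
- On $\{\chi=1\}$, the conditional law of $U$ is now $\mathrm{Law}(U\mid G')$. The query therefore subtracts $\mathbb E[\chi J]=\mathbb E[\|v_1\|^2J]$.

The final subspace has dimension at most $\dim W_A+t/2+1$. By (10) and saturation,

$$\frac1d\,\mathbb E[\|v_1\|^2J]\le\frac1d+\frac1{32}\mathbb E\|v_1\|^2+\eta\Big(\frac t2+2\Big).$$

Lemma B.1 and $1/d\le\eta$ then yield

$$\mathbb E\|Q'Uv_1\|^2\le\tfrac14\mathbb E\|v_1\|^2+\eta(4t+24)+(3r+2D)/d.\tag{14}$$

*Step 4: Combining the estimates.* Substitute (13) and (14) into (12), and subtract $\tau r=12r/d$. We obtain

$$\mathcal E_{t+1}(Z,M)\le\mathbb E\|v_0\|^2+\tfrac12\mathbb E\|v_1\|^2+\eta(8t+80)+8D/d.$$

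The subspace $W_0$ is a function of $(Z,u_{<t})$, and $W_i$ is conditionally independent of $u_t$ given $G$. Applying (7) to each,

$$\mathbb E\|v_0\|^2+\tfrac12\mathbb E\|v_1\|^2=\tfrac12\mathbb E\|P_{W_0}u_t\|^2+\tfrac12\mathbb E\|P_{W_i}u_t\|^2\le\tfrac12\mathcal E_t(Z)+\tfrac12\mathcal E_t(Z,M)+\frac{12D}d.$$

By (6) and (11), $20D/d\le\eta(40T+10t)$. The total error is at most $\eta(80+18t+40T)\le120\eta(t+T)$. $\square$

## C The proof of Theorem 4.1

By conditioning on its randomness, we may assume that the protocol is deterministic. Set $\beta:=b/d\ge1$ and define $\eta$ by (6). The hypotheses imply

$$d\ge C_0T^5,\qquad T^6\eta^2=bT^5/d^2\le1/C_0.\tag{15}$$

Write $\omega_t:=120\,\eta\,t(t+T)$. Then $\omega_t+120\eta(t+T)\le\omega_{t+1}$.

**Lemma C.1.** *Under either hypothesis of Theorem 4.1, there is a state $Z$ that contains the whole transcript and satisfies*

$$\mathcal E_t(Z)\le(2/3)^{T/2}+\omega_t\qquad\text{for all }t\ge T.$$

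*Proof.* Cut the transcript into consecutive pieces $M_1,M_2,\dots$, as specified below. Pieces after the end of the protocol are empty. Let $Z_0$ be constant, with $W_A=W_B=\{0\}$. Both its records have potential zero, so they are saturated. We obtain $Z_j$ from $Z_{j-1}$ by appending $M_j$ and then restoring saturation with Lemma B.2.

By (R1) and (R3), only the pieces of the transcript can raise a potential. Thus every potential is at most

$$\frac1d\sum_jH(M_j\mid M_{<j})\le\frac bd=\beta.$$

The vector $u_1$ is uniform on the sphere, so $\mathcal E_1(Z_0)=0$. By (9),

$$\mathcal E_t(Z_0)\le\omega_t\qquad(t\ge1).\tag{16}$$

*Case (i).* Use pieces of $\lfloor d/32\rfloor$ bits, with arbitrary interaction inside each piece. After each piece, saturate Alice's record and then Bob's. By (R3), both are then saturated.

Say that a state has *level* $K\ge1$ if $\mathcal E_t\le K(2/3)^t+\omega_t$ for all $t\ge0$. The inequality for $t=0$ always holds. By (16), $Z_0$ has level 1.

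Suppose that $Z_{j-1}$ has level $K$. Then $(Z_{j-1},M_j)$ has level $3K$. This follows from (8) by induction on $t$, because $\frac12K+\frac12\cdot3K=3K\cdot\frac23$.

Alice's announcement leaves the even exposures unchanged by (R3). Her record is now saturated, so (9) bounds each odd exposure by the preceding even one, up to the error term. The level is therefore multiplied by at most $3/2$. Bob's announcement does the same.

Since $3\cdot(3/2)^2\le(3/2)^5$, the state $Z_j$ has level $(3/2)^{5j}$. The number $j$ of pieces is at most $64b/d+1$, so $5j\le0.32T+5\le T/2$. This proves the claim.

*Case (ii).* Use the messages as pieces, and saturate only the sender's record after each. We show by induction that $\mathcal E_t(Z_j)\le\omega_t$ for all $t>j$. The base case is (16).

Suppose that Alice sends message $j+1$; the other case is symmetric. The message and the saturation together form an announcement by Alice, so the even exposures do not change. For odd $t>j+1$, inequality (9) gives

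$$\mathcal E_t(Z_{j+1})\le\mathcal E_{t-1}(Z_j)+120\eta(t-1+T)\le\omega_t.$$

There are fewer than $T$ messages, so the claim follows. $\square$

**Lemma C.2.** *If $C_0$ is large enough, then $h/8\le\|w^\star\|^2\le2h$ with probability at least $19/20$.*

*Proof.* The matrix $O:=VU$ is Haar-distributed. Put $a_s:=O^se_1$, $S_s:=\mathrm{span}(a_0,\dots,a_{s-1})$, and $D_s:=\operatorname{dist}(a_s,S_s)^2$, so that $D_0=1$.

Let $s<d$. Given $a_0,\dots,a_s$, the component of $a_{s+1}$ in $(OS_s)^\perp$ has squared length $D_s$ and a uniform direction. This space has dimension at least $d-s$, and $S_{s+1}=OS_s+\mathrm{span}(a_0)$. Hence

$$\mathbb ED_{s+1}\ge\Big(1-\frac1{d-s}\Big)\mathbb ED_s.$$

It follows that $\mathbb ED_s\ge1-s/d$, and so $\mathbb E\langle a_0,a_s\rangle^2\le s/d$ for all $s\ge1$. Expanding $w^\star=\sum_{s\ge0}\gamma^{2s}a_s$ gives

$$(1-\gamma^4)\|w^\star\|^2=1+2\sum_{s\ge1}\gamma^{2s}\langle a_0,a_s\rangle.$$

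The last term has mean absolute value at most $2h^2/\sqrt d$, which is at most $1/40$ by (15). With probability at least $19/20$, its absolute value is at most $1/2$. We conclude using $1/h\le1-\gamma^4\le4/h$. $\square$

***The proof of Theorem 4.1.*** We have $w^\star=\sum_{t\text{ even}}\gamma^tu_t$. Split this sum as $w_{\rm head}+w_{\rm tail}$, where the tail contains the terms with $t\ge T$. Since $w_{\rm tail}=\gamma^T(VU)^{T/2}w^\star$, its norm is $\gamma^T\|w^\star\|$.

Let $Q$ be the projector onto $\mathrm{span}(\hat w-w_{\rm head})$. Then

$$\|\hat w-w^\star\|\ge\|(\mathbb I-Q)w_{\rm tail}\|\ge\gamma^T\|w^\star\|-\|Qw_{\rm tail}\|.\tag{17}$$

Take $Z$ from Lemma C.1. The projector $Q$ has rank at most one and is a function of $(Z,U,u_{<T})$. For even $t\ge T$, it is therefore conditionally independent of $u_t=Vu_{t-1}$ given $(Z,u_{<t})$. By (7),

$$\mathbb E\|Qu_t\|^2\le(2/3)^{T/2}+\omega_t+\tau\le(2/3)^{T/2}+256\,\eta t^2.$$

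Since $h\le T$, we have $\sum_{t\ge T}\gamma^t=\gamma^Th$ and $\sum_{t\ge T}t\gamma^t\le2\gamma^TTh$. Thus

$$\mathbb E\|Qw_{\rm tail}\|\le\gamma^T\sqrt h\,\Big[\sqrt T(2/3)^{T/4}+32\,T^{3/2}\sqrt\eta\Big].$$

By (15) and $T\ge C_0$, the bracket is at most $1/120$ when $C_0$ is large enough. Markov's inequality gives $\|Qw_{\rm tail}\|\le\gamma^T\sqrt h/6$ with probability at least $19/20$. On the event of Lemma C.2, this is at most $\gamma^T\|w^\star\|/2$. Now (17) proves (4). $\square$

## D The proofs of Theorem 4.2 and Corollary 4.3

***The proof of Theorem 4.2.*** We take $n=2d$. For odd $n$, add one coordinate $\xi$ and the term $\xi^2/2$ to both functions. All instances have the constraint $x-y=0$. Write $x=(x',x'')$ and $y=(y',y'')$, with components in $\mathbb R^d$.

For $\sigma>0$, define the affine spaces

$$\mathcal A:=\{x:x''=\gamma Ux'\},\qquad\mathcal B:=\{y:y'=\gamma Vy''+\sigma e_1\}.$$

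They meet in the single point $x^\star=\sigma(w^\star,\gamma Uw^\star)$. From a protocol for (1), we obtain a protocol for $w^\star$ by letting Alice output $\hat w:=x'/\sigma$. On the event (4),

$$\|x^\star\|\le2\sigma\sqrt h,\qquad\|x'-\sigma w^\star\|\ge\frac{\sigma\sqrt h\,\gamma^T}{4\sqrt2}.\tag{18}$$

For each class we choose an even $T=\Theta(T_\varepsilon)$ and an instance such that, on this event, the instance belongs to the class and the output is not an $\varepsilon$-solution.

*Class $\mathcal C_0$.* Let $T$ be the largest even integer below $1/(64\varepsilon)$. Put $\gamma:=1-1/T$, so that $h=T$ and $\gamma^T\ge1/4$. Put $\sigma:=1/(2\sqrt h)$, and let $f$ and $g$ be the indicator functions of $\mathcal A$ and $\mathcal B$. Then $\lambda^\star=0$ is a multiplier, and $\|x^\star\|\le1$ by (18).

An $\varepsilon$-solution has $x\in\mathcal A$, $y\in\mathcal B$, and $\|x-y\|\le\varepsilon$. It satisfies

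$$(\mathbb I-\gamma^2VU)(x'-\sigma w^\star)=(x'-y')-\gamma V(x''-y''),$$

and hence

$$\|x'-\sigma w^\star\|\le\sqrt2\,h\varepsilon.\tag{19}$$

This is less than $1/(32\sqrt2)$, which contradicts (18).

*Class $\mathcal C_1$.* Let $T$ be the largest even integer below $(128\varepsilon)^{-1/2}$. Put $\gamma:=1-1/T$ and $\sigma:=1/(4h^{3/2})$. Use the same $f$, and add $\frac12\|y\|^2$ to $g$.

The map $(a,a')\mapsto-(a,a')+\gamma(U^\top a',V^\top a)$ has smallest singular value at least $1/h$. Let $(a,a')$ be the preimage of $x^\star$ under this map, and set $\lambda^\star:=(-\gamma U^\top a',a')$. Then $\lambda^\star$ is normal to $\mathcal A$, and $-\lambda^\star-x^\star=(a,-\gamma V^\top a)$ is normal to $\mathcal B$. Thus $\lambda^\star$ is a multiplier. By (18),

$$\|x^\star\|\le\frac1{2h},\qquad\|\lambda^\star\|\le\sqrt2\,h\|x^\star\|\le1.$$

An $\varepsilon$-solution again satisfies (19). Its right-hand side is now less than $1/(64\sqrt2\,T)$, which contradicts (18).

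*Class $\mathcal C_2(\kappa)$.* Put $\gamma:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and $\sigma:=1/(2\sqrt h)$. Define

$$\begin{aligned}
f(x)&:=2h^2\Big[\tfrac{1+\gamma^2}4\|x\|^2-\gamma\langle x'',Ux'\rangle\Big],\\
g(y)&:=2h^2\Big[\tfrac{1+\gamma^2}4\|y\|^2-\gamma\langle y',Vy''\rangle-\sigma\langle e_1,y'-\gamma Vy''\rangle\Big].
\end{aligned}$$

Both Hessians have the eigenvalues $h^2(1\pm\gamma)^2$, namely $\kappa$ and 1. Up to a constant,

$$f(x)+g(x)=h^2\big(\|x''-\gamma Ux'\|^2+\|x'-\gamma Vx''-\sigma e_1\|^2\big),$$

so the solution is $x^\star$. The multiplier is $\lambda^\star=\nabla f(x^\star)=\sqrt\kappa\,\sigma(w^\star,-\gamma Uw^\star)$. By (18), $\|x^\star\|\le1$ and $\|\lambda^\star\|\le\sqrt\kappa$.

Let $T$ be the largest even integer with $\gamma^T\ge12\varepsilon$. For $\kappa\ge4$, we have $2/\sqrt\kappa\le\log(1/\gamma)\le4/\sqrt\kappa$ and $h\le\sqrt\kappa$. Thus $T=\Theta(T_\varepsilon)$ for small $\varepsilon$. By (18), $\|x-x^\star\|\ge\gamma^T/(8\sqrt2)>\varepsilon$.

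*Conclusion.* In all three cases, $T\ge\max\{h,C_0\}$ once $\varepsilon_0$ is small enough. If a protocol solves the class, the event (4) therefore has probability at most $1/3$. Hence the hypotheses of Theorem 4.1 must fail for it.

For (a), take $b:=dT/1000$. If $n\ge CT_\varepsilon^6$ with $C$ large, then $d\le b\le d^2/(C_0T^5)$. The protocol must therefore use more than $b$ bits.

For (b), take $b:=d^2/(C_0T^5)$. If $n\ge CT_\varepsilon^5$ with $C$ large, then $b\ge\max\{d,\,n^2/(CT_\varepsilon^5)\}$. The protocol must therefore use at least $T$ messages. In $\mathcal C_2(\kappa)$, the choice of $T$ gives the stated explicit bound. $\square$

***The proof of Corollary 4.3.*** With the constraint $x-y=0$, the problem lies in $\mathcal C_0$, and $f(x)+g(x)\le F(x,y)+\|x-y\|$. The upper bound follows from Theorem 3.2.

For the lower bound, use the parameters of $\mathcal C_0$ above, with $f:=\operatorname{dist}(\cdot,\mathcal A)$ and $g:=\operatorname{dist}(\cdot,\mathcal B)$. The minimum of $f+g$ is zero and is attained at $x^\star$. For every $x$,

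$$(\mathbb I-\gamma^2VU)(x'-\sigma w^\star)=(x'-\gamma Vx''-\sigma e_1)+\gamma V(x''-\gamma Ux').$$

The right-hand side has norm at most $\sqrt2\,(f(x)+g(x))$. Hence $f(x)+g(x)\le\varepsilon$ implies (19), and the same contradiction follows. $\square$
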